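# A short proof of the inverse-gamma formula for Bayesian adaptive bandwidths with extended-beta kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Somé, Kokonendji and Libengué Dobélé-Kpoka (2025) gave closed forms for the posterior density and the Bayes estimator of the adaptive bandwidths of the multiple extended-beta kernel (MEBK) estimator. We derive both from a single factorization of the kernel, valid in the interior and at the edges of the support. For every prior shape $\alpha>3/2$ and every sample size, the posterior is their inverse-gamma mixture reweighted by one explicit factor, which tends to one with the bandwidths. Two applications of Jensen's inequality then show that both formulas have error $\mathcal O(1/\alpha_n)$ whenever the selected bandwidths vanish, with no assumption on the density. Finally, the error is shown to persist if the prior is held fixed.

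**Keywords:** Associated kernel, Binet formula, Kullback–Leibler divergence, posterior distribution.

## 1 Introduction and motivation

Since Chen (1999), beta kernels have been a standard remedy for edge effects in density estimation on a bounded interval. Their version on an arbitrary interval $[a,b]$ is the extended-beta kernel of Libengué Dobélé-Kpoka and Kokonendji (2017). For the bandwidth, one can use a reference rule, as in Hallberg Szabadváry (2026), or a posterior mean, as in Brewer (2000) and Gangopadhyay and Cheung (2002). With inverse-gamma priors, the second approach leads to explicit formulas for multiple gamma kernels; see Somé and Kokonendji (2022) and also Kokonendji and Somé (2021).

The corresponding result for MEBK estimators is Theorem 4.1 of Somé, Kokonendji and Libengué Dobélé-Kpoka (2025), hereafter SKL. It states that, as $n\to\infty$, the posterior behaves as a weighted sum of products of inverse-gamma densities, and it gives the resulting Bayes estimator. Their proof is the only one we know. It carries three cases (left edge, interior, right edge) through the numerator, the denominator and the marginals of the posterior. It also substitutes Stirling's approximation under the integral sign, on the assumption that the bandwidths vanish, and does not estimate the remainder.

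The objective of this note is a shorter proof which also controls that remainder. We divide the kernel by its height at the mode. The quotient is the exponential of a Kullback–Leibler divergence, and the height does not involve the other observations. Hence the Stirling remainder is one common factor of the whole leave-one-out sum, and the three cases become one. The formulas, and the idea of combining Stirling's formula with an inverse-gamma prior, belong to the works cited above. The Kullback–Leibler form of a beta density is also known; see Lemma 3.1 of Rousseau (2010) and its proof, in another parametrization. Apart from textbook probability, we use only Binet's formula for the gamma function.

The equality signs in the SKL theorem cannot be taken literally, even in the limit, when the prior is fixed (Proposition 4.3). We prove an exact identity for every $\alpha>3/2$, and asymptotic equality under the vanishing-bandwidth assumption made by SKL (Remark 4.2).

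Section 2 fixes the notation. Section 3 states the factorization of the kernel, and Section 4 the theorem. Section 5 contains final remarks. All proofs are in the Appendix of Section 6.

## 2 Multiple extended-beta kernels

Let $\mathbf X_1,\ldots,\mathbf X_n$, $n\ge2$, be iid with a density $f$ on $\mathbb T_d=\times_{\ell=1}^d[a_\ell,b_\ell]$. For $x,u\in[a,b]$, put $t=(x-a)/(b-a)$ and $s=(u-a)/(b-a)$. The extended-beta kernel with target $x$ and bandwidth $h>0$ is

$$
EB_{x,h,a,b}(u)=\frac{s^{t/h}(1-s)^{(1-t)/h}}{(b-a)\,B\{1+t/h,\;1+(1-t)/h\}},\tag{1}
$$

where $B$ is the beta function and $0^0=1$. The inverse-gamma density with shape $p>0$ and scale $S>0$ is

$$
IG_{p,S}(h)=\frac{S^p}{\Gamma(p)}\,h^{-p-1}e^{-S/h},\qquad h>0 .
$$

Its mean is $S/(p-1)$ for $p>1$, and its second moment is $S^2/\{(p-1)(p-2)\}$ for $p>2$.

Fix $i$, and write $\boldsymbol h=(h_1,\ldots,h_d)^\top$ for the bandwidth vector attached to $\mathbf X_i$. The leave-one-out likelihood and independent priors $IG_{\alpha,\beta_\ell}$ give the posterior density

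$$
\pi_i(\boldsymbol h)\;\propto\;\sum_{j\ne i}\prod_{\ell=1}^d EB_{X_{i\ell},h_\ell,a_\ell,b_\ell}(X_{j\ell})\,IG_{\alpha,\beta_\ell}(h_\ell),\qquad \boldsymbol h\in(0,\infty)^d.\tag{2}
$$

Under quadratic loss, the Bayes estimator has components $\widetilde h_{im}=\int h_m\,\pi_i(\boldsymbol h)\,d\boldsymbol h$.

Integrals in $\boldsymbol h$ are taken over $(0,\infty)^d$, the support of the prior. SKL print $\mathbb T_d$ as the domain, but they integrate each inverse-gamma density to one, so $(0,\infty)^d$ is the domain they use. We assume that the sum in (2) is not identically zero. This holds as soon as some $\mathbf X_j$, $j\neq i$, is interior to $\mathbb T_d$, hence almost surely.

## 3 Main property of the kernel

With $t$ and $s$ as in (1), let

$$
\Delta(x,u)=t\log\frac ts+(1-t)\log\frac{1-t}{1-s}\in[0,\infty]
$$

be the Kullback–Leibler divergence between two Bernoulli laws. A term with coefficient zero is read as zero. The position of the target enters only through three constants:

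$$
(\nu,c,\kappa)=
\begin{cases}
\left(\dfrac12,\ \{2\pi(x-a)(b-x)\}^{-1/2},\ \dfrac1{12\,t(1-t)}\right)&\text{if }a<x<b,\\[3mm]
\left(1,\ (b-a)^{-1},\ 0\right)&\text{if }x\in\{a,b\}.
\end{cases}
$$

**Lemma 3.1.** *For all $x,u\in[a,b]$ and $h>0$,*

$$
EB_{x,h,a,b}(u)=c\,(1+h)\,h^{-\nu}\,e^{-\Delta(x,u)/h}\;r_x(h),\tag{3}
$$

*where $r_x(h)>0$ does not depend on $u$ and satisfies $1-\kappa h\le r_x(h)\le1$.*

## 4 Bayesian adaptive bandwidth selector

Let $\nu_\ell,c_\ell,\kappa_\ell,\Delta_\ell,r_\ell$ denote the objects of Section 3 for the interval $[a_\ell,b_\ell]$ and the target $X_{i\ell}$. Set

$$
p_\ell=\alpha+\nu_\ell,\qquad S_{j\ell}=\beta_\ell+\Delta_\ell(X_{i\ell},X_{j\ell}),
$$

$$
U_{j\ell}=c_\ell\beta_\ell^\alpha\,\Gamma(p_\ell)\,S_{j\ell}^{-p_\ell},\qquad
V_{j\ell}=c_\ell\beta_\ell^\alpha\,\Gamma(p_\ell-1)\,S_{j\ell}^{1-p_\ell},
$$

$$
W_j=\prod_{\ell=1}^d(U_{j\ell}+V_{j\ell}),\qquad D_i=\sum_{j\ne i}W_j .
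$$

An index $j$ with some $S_{j\ell}=\infty$ contributes zero to (2), and its term is read as zero in all sums below. Define

$$
q_i(\boldsymbol h)=\frac1{D_i}\sum_{j\ne i}\prod_{\ell=1}^d\Big[U_{j\ell}\,IG_{p_\ell,S_{j\ell}}(h_\ell)+V_{j\ell}\,IG_{p_\ell-1,S_{j\ell}}(h_\ell)\Big],\tag{4}
$$

$$
\overline h_{im}=\frac1{D_i}\sum_{j\ne i}W_j\left(\frac{U_{jm}}{p_m-1}+\frac{V_{jm}}{p_m-2}\right)\frac{S_{jm}}{U_{jm}+V_{jm}}.\tag{5}
$$

These are exactly the expressions in Parts (i) and (ii) of the SKL theorem, up to misprinted subscripts there. The last three columns of the following table give the names used by SKL.

| Position of $X_{i\ell}$ | $p_\ell$ | $S_{j\ell}$ | $U_{j\ell}$ | $V_{j\ell}$ |
|---|---|---|---|---|
| $a_\ell$ | $\alpha+1$ | $E_{j\ell}$ | $H_{j\ell}$ | $F_{j\ell}$ |
| in $(a_\ell,b_\ell)$ | $\alpha+1/2$ | $B_{ij\ell}$ | $A_{ij\ell}$ | $C_{ij\ell}$ |
| $b_\ell$ | $\alpha+1$ | $G_{j\ell}$ | $K_{j\ell}$ | $J_{j\ell}$ |

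We write $\mathbb E_q$ and $\operatorname{Cov}_q$ for moments of $\boldsymbol h$ under $q_i$, and we put

$$
R(\boldsymbol h)=\prod_{\ell=1}^d r_\ell(h_\ell),\qquad Z=\mathbb E_qR,\qquad \varepsilon_i=\sum_{\ell=1}^d\kappa_\ell\,\overline h_{i\ell}.
$$

**Theorem 4.1.** *Let $\alpha>3/2$, $\boldsymbol\beta\in(0,\infty)^d$ and $m\in\{1,\ldots,d\}$. Then:*

*(i) the weighted sum (4) is a probability density, and the posterior (2) satisfies*

$$
\pi_i=\frac{R\,q_i}{Z},\qquad 0\le1-R(\boldsymbol h)\le\sum_{\ell=1}^d\kappa_\ell h_\ell,\qquad \|\pi_i-q_i\|_1\le2\varepsilon_i;
$$

*(ii) the closed form (5) equals $\mathbb E_qh_m$, and the Bayes estimator is*

$$
\widetilde h_{im}=\overline h_{im}+\frac{\operatorname{Cov}_q(h_m,R)}{Z};
$$

*(iii) let $n\to\infty$ with $\boldsymbol\beta$ fixed and $\alpha=\alpha_n\to\infty$ at any rate. For every given value of $\mathbf X_i$ in $\mathbb T_d$, edges included, almost surely*

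$$
\overline h_{im}=\mathcal O(\alpha_n^{-1}),\qquad \|\pi_i-q_i\|_1=\mathcal O(\alpha_n^{-1}),\qquad \frac{\widetilde h_{im}}{\overline h_{im}}=1+\mathcal O(\alpha_n^{-1}).
$$

**Remark 4.2.** The proof in SKL assumes that $(X_{i\ell}-a_\ell)/h_\ell$ and $(b_\ell-X_{i\ell})/h_\ell$ tend to infinity for each interior coordinate. At the selected bandwidths this says precisely that $\varepsilon_i\to0$. Moreover, every inverse-gamma density in (4) has scale at least $\beta_\ell$ and shape at most $\alpha+1$, so that

$$
\overline h_{i\ell}\ge\beta_\ell/\alpha.\tag{6}
$$

For fixed $\boldsymbol\beta$, the selected bandwidths can therefore vanish only if $\alpha_n\to\infty$. Thus Part (iii) adds nothing to the assumption of SKL. It covers the choice $\alpha_n=n^{2/5}$ of their Remark 4.2, with error $\mathcal O(n^{-2/5})$. If no coordinate of $\mathbf X_i$ is interior, then $R\equiv1$ and both formulas are exact.

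The next result is not needed for the theorem. It shows that the assumption cannot be dropped.

**Proposition 4.3.** *Let $d=1$ and $X_i=x\in(a,b)$, and keep $\alpha>3/2$ and $\beta>0$ fixed. Then, almost surely,*

$$
\liminf_{n\to\infty}\|\pi_i-q_i\|_1>0\qquad\text{and}\qquad\lim_{n\to\infty}\widetilde h_{i1}/\overline h_{i1}<1 .
$$

## 5 Concluding remarks

Both SKL formulas follow from the factorization (3) and the identity (8) below, with no separate treatment of the edges in the posterior and no computation of marginals. The same argument gives a bound $2\varepsilon_i$ on the error of the posterior, which can be computed from the selected bandwidths alone. This bound grows when an interior observation is close to an edge, and it thereby indicates where the closed forms should be used with care. A similar argument should apply to multiple gamma kernels; we have not pursued this.

## 6 Appendix: Proofs

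We use Binet's second formula (Whittaker and Watson, 1927, §12.32): for every real $z>0$,

$$
\Gamma(1+z)=\sqrt{2\pi z}\,(z/e)^z\,e^{g(1/z)},\qquad g(y)=2\int_0^\infty\frac{\arctan(vy)}{e^{2\pi v}-1}\,dv.\tag{7}
$$

The function $g$ is increasing. Also $0\le g(y)\le y/12$, because $\arctan(vy)\le vy$ and $\int_0^\infty v\,(e^{2\pi v}-1)^{-1}dv=1/24$.

**Proof of Lemma 3.1.** By (1), we have $EB_{x,h,a,b}(u)=EB_{x,h,a,b}(x)\,e^{-\Delta(x,u)/h}$. With $z=1/h$, the height at the mode is

$$
EB_{x,h,a,b}(x)=\frac{1+z}{b-a}\times\frac{\Gamma(1+z)\,t^{tz}(1-t)^{(1-t)z}}{\Gamma(1+tz)\,\Gamma(1+(1-t)z)}.
$$

At an edge the last fraction equals $1$, which gives (3) with $r_x\equiv1$. In the interior, (7) shows that it equals $\{2\pi t(1-t)z\}^{-1/2}\,r_x(h)$, where

$$
r_x(h)=\exp\big\{g(h)-g(h/t)-g(h/(1-t))\big\}.
$$

This gives (3) again. The exponent is at most $0$ since $g(h)\le g(h/t)$. It is at least $-h/(12t)-h/\{12(1-t)\}=-\kappa h$. Hence $1-\kappa h\le e^{-\kappa h}\le r_x(h)\le1$. ∎

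**Proof of Theorem 4.1.** *(i) and (ii).* Multiply (3) by the prior. Dropping the subscripts $j$ and $\ell$ from the constants, each factor of (2) is $r_\ell(h_\ell)/\Gamma(\alpha)$ times the value at $h=h_\ell$ of

$$
c\beta^\alpha\,(h^{-p-1}+h^{-p})\,e^{-S/h}=U\,IG_{p,S}(h)+V\,IG_{p-1,S}(h).\tag{8}
$$

The factors $r_\ell(h_\ell)$ do not depend on $j$, so they come out of the sum. Thus $\pi_i\propto Rq_i$.

The right side of (8) has mass $U+V$ and first moment $US/(p-1)+VS/(p-2)$, which is finite since $p\ge\alpha+1/2>2$. Therefore $q_i$ has mass one and mean (5). It follows that $\pi_i=Rq_i/Z$ and $\widetilde h_{im}=\mathbb E_q(h_mR)/Z$, which proves (ii).

Lemma 3.1 gives $0\le1-R\le\sum_\ell(1-r_\ell)\le\sum_\ell\kappa_\ell h_\ell$, whence $1-\varepsilon_i\le Z\le1$. In particular $\pi_i\ge Rq_i$, so

$$
\|\pi_i-q_i\|_1=2\int(q_i-\pi_i)_+\le2(1-Z)\le2\varepsilon_i .
$$

*(iii).* Let $\alpha>5/2$. Put $Y_j=\prod_\ell(\beta_\ell/S_{j\ell})\in[0,1]$, and let $\langle\cdot\rangle$ denote the average over the $n-1$ indices $j\ne i$.

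As a function of $S\ge\beta$, the sum $U+V$ is a positive combination of $(\beta/S)^p$ and $(\beta/S)^{p-1}$. Both exponents lie in $[\alpha-1/2,\alpha+1]$. Hence

$$
w\,Y_j^{\alpha+1}\le W_j\le w\,Y_j^{\alpha-1/2}
$$

for a constant $w>0$ independent of $j$. Each inverse-gamma density in (4) has shape at least $\alpha-1/2$ and scale $S_{j\ell}\le\beta_\ell/Y_j$. Its second moment is thus at most $\beta_\ell^2\,Y_j^{-2}(\alpha-5/2)^{-2}$. Applying Jensen's inequality twice, we get

$$
\frac{(\alpha-5/2)^2}{\beta_\ell^2}\,\mathbb E_qh_\ell^2
\le\frac{\langle Y^{\alpha-5/2}\rangle}{\langle Y^{\alpha+1}\rangle}
\le\langle Y^{\alpha+1}\rangle^{-7/(2\alpha+2)}
\le\langle Y\rangle^{-7/2}.\tag{9}
$$

Given $\mathbf X_i$, the $Y_j$ are iid, bounded and free of $\alpha$. They are almost surely positive, since $\mathbf X_j$ is almost surely interior to $\mathbb T_d$. By the strong law of large numbers, $\langle Y\rangle$ has a positive limit almost surely.

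Writing $\|\cdot\|$ for the norm of $L^2(q_i)$, we conclude from (9) that $\|h_\ell\|=\mathcal O(\alpha_n^{-1})$ for every $\ell$. Consequently $\overline h_{im}$, $\varepsilon_i$ and $\|\pi_i-q_i\|_1$ are $\mathcal O(\alpha_n^{-1})$, and $Z\to1$. Finally, (ii) and the Cauchy–Schwarz inequality yield

$$
|\widetilde h_{im}-\overline h_{im}|=\frac{|\operatorname{Cov}_q(h_m,1-R)|}{Z}\le\frac{\|h_m\|}{Z}\sum_{\ell=1}^d\kappa_\ell\|h_\ell\|=\mathcal O(\alpha_n^{-2}).
$$

Dividing by $\overline h_{im}$ and using (6) completes the proof. ∎

**Proof of Proposition 4.3.** First, $R=r_x$ is strictly decreasing. Indeed, for $0<\tau<1$,

$$
\frac{d}{dh}\,g(h/\tau)=2\int_0^\infty\frac{\tau v}{\tau^2+v^2h^2}\,\frac{dv}{e^{2\pi v}-1}>\tau\,g'(h).
$$

Adding the cases $\tau=t$ and $\tau=1-t$ gives $(\log R)'<0$.

By (8), we have $q_i(h)\propto\rho(h)\,\langle e^{-\Delta(x,X_j)/h}\rangle$, where $\rho(h)=(h^{-p-1}+h^{-p})e^{-\beta/h}$ and $p=\alpha+1/2>2$. The function $(1+h)\rho(h)$ is integrable. So, for each $\varphi\in\{1,R,R^2,h,hR\}$, the variables

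$$
\int_0^\infty\varphi(h)\,\rho(h)\,e^{-\Delta(x,X_j)/h}\,dh,\qquad j\ne i,
$$

are iid and bounded. The strong law and Fubini's theorem show that, almost surely, $\mathbb E_q\varphi$ converges to the expectation of $\varphi$ under the everywhere positive density $q_\infty(h)\propto\rho(h)\,\mathbb E\,e^{-\Delta(x,X_j)/h}$.

Since $R$ is strictly decreasing, $\operatorname{Var}R>0$ and $\operatorname{Cov}(h,R)<0$ under $q_\infty$. The first claim now follows from

$$
\|\pi_i-q_i\|_1=\mathbb E_q|R-Z|/Z\ge\operatorname{Var}_qR,
$$

which holds because $|R-Z|\le1$ and $Z\le1$. The second claim follows from Theorem 4.1(ii), since $Z$ and $\overline h_{i1}$ have finite positive limits. ∎
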